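\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}[2]{D_\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\title{The memory cost of layer-wise training\\ of deep generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise training chooses the bottom layer of a generative model by a criterion that is cheaper than training the whole model. We prove that no such criterion can be right in general. We construct a network with $n$ visible units, $O(n)$ bottom weights and $S$ upper parameters, where $S$ can be an arbitrarily large polynomial in $n$. Stochastic gradient ascent on all these parameters reaches the global optimum in polynomial time. Yet any procedure with $o(S)$ bits of memory and polynomially many examples returns a bottom layer that loses $\Omega(n)$ nats, whatever is later built on top of it. The bound is unconditional, places no limit on computation time, and extends to several passes over the data. Thus an inference model may need to be about as large as all the upper layers together.
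\end{abstract}

\section*{Introduction}

Deep generative models are often built from the bottom up. The layer closest to the data is trained with a criterion of its own and frozen, and the upper layers are then fitted to its hidden variables. Stacked restricted Boltzmann machines (RBMs) and auto-encoders work in this way \cite{HOT,BLPL}, as do present-day systems that learn a tokenizer before learning a prior. The attraction is that the first stage is much smaller than the whole.

Arnold and Ollivier \cite{AO} asked whether this can be done without loss. Can the optimal bottom layer be found, or can two bottom layers even be compared, without training the whole model? They proposed an optimistic criterion, the \emph{best latent marginal} (BLM) upper bound. It selects the optimal bottom layer, provided that it is maximized over all inference models and that the upper layers can fit the resulting latent distribution. They therefore recommended rich inference models. This leaves open how rich is enough, and whether another criterion could manage with less.

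We show that in general the answer to both of their questions is no. The first stage may need memory proportional to the number of parameters of the entire model, whatever its criterion. This would be unsurprising for data that defeat all gradient methods, such as parities. Our data, however, are learned by ordinary gradient ascent as soon as the layers are trained together.

Section~\ref{sec:models} describes the training procedures and the network. The separation is stated in Section~\ref{sec:main} (Theorem~\ref{thm:main}). Section~\ref{sec:loss} bounds the loss of an uninformed bottom layer, and Section~\ref{sec:sgd} analyzes whole-network training. Earlier work is discussed in Sections~\ref{sec:rbm} and~\ref{sec:prior}.

The main step is a lower bound on memory, proved in Section~\ref{sec:memory}. Its difficulty is that the data keep revealing every parameter, one bit after another, to anyone who remembers the previous bits. Section~\ref{sec:app} draws consequences for model selection and for statistical query algorithms.

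\section{Deep generative models and training procedures}\label{sec:models}

\subsection{The loss of a bottom layer}

As in \cite{AO}, a deep generative model is written
\[
P_\theta(\x)=\sum_\h P_{\theta_I}(\x|\h)\,P_{\theta_J}(\h),
\]
where $\theta_I$ parametrizes the bottom layer and $\theta_J$ all the others. Examples are drawn independently from a distribution $P_\D$. The \emph{loss} of a bottom layer is
\begin{equation}\label{eq:loss}
\Delta(\theta_I)=\min_Q\ \KL{P_\D}{\textstyle\sum_\h P_{\theta_I}(\cdot|\h)Q(\h)},
\end{equation}
where $Q$ ranges over all distributions on $\h$. This is the gap between the log-likelihood of a perfect model and the BLM upper bound of $\theta_I$. Once $\theta_I$ is frozen, no choice of upper layers can recover it. Logarithms are natural unless a base is given.

\subsection{Procedures with limited memory}

We want to cover all training criteria at once, so we restrict only what a procedure can store.

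A \emph{procedure with $B$ bits and $q$ passes} has a state in $\{0,1\}^B$ with a fixed initial value. It reads examples $\x_1,\dots,\x_N$ in this order, $q$ times over. After reading an example it draws a new state. The law of the new state may depend arbitrarily on the old state, the example, its position and the pass number. The output is a possibly random function of the final state.

The procedure may know the architecture and the family of possible data distributions. Its computing time is unlimited.

\subsection{A deep network and its data}\label{sec:net}

Let $k\geq64$ and $D$ be powers of two with $2\leq D\leq 2^{k/4}$. Put $S=kD$ and $w=k/64$. Identify $\{0,1\}^k$ with the field $\F$ of order $2^k$ through a basis over $\F_2$. A bit $b$ carried by a unit is represented by the sign $(-1)^b$.

For $a=(a_1,\dots,a_D)\in\F^D$ and a \emph{seed} $u\in\F$, consider the chain of layers
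\begin{equation}\label{eq:chain}
z_0(u)=0,\qquad z_v(u)=u\,z_{v-1}(u)+a_v=\sum_{v'\leq v}a_{v'}u^{v-v'}\qquad(1\leq v\leq D),
\end{equation}
with the convention $0^0=1$. We call $v$ the \emph{depth}; it is counted from the top.

\paragraph{Upper layers.}
The hidden variable is $\h=(c,y,g_1,\dots,g_w)$. The \emph{context} $c=(u,u',v,j)$ is uniform on $\F^2\times\{1,\dots,D\}\times\{1,\dots,k\}$. The \emph{probe} $y$ is bit $j$ of $z_v(u)$. The \emph{output} $g_i$ is bit $i$ of $z_D(u')$.

The bits of $a$ are independent stochastic units with trainable biases $\theta_J=(\beta_{v,j})\in\mathbb R^S$: the sign of bit $j$ of $a_v$ has mean $\tanh\beta_{v,j}$. Each of $y,g_1,\dots,g_w$ is computed from its own draw of $a$. So, given $c$, these $w+1$ signs are independent, with respective means
\begin{equation}\label{eq:rho}
\rho_i=\prod_{(v',j')\in\Lambda_i}\tanh\beta_{v',j'}\qquad(0\leq i\leq w).
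\end{equation}
Here $\Lambda_i$ is the nonempty set of bits of $a$ that enter the corresponding sum modulo $2$. It is determined by $c$. Note that $\Lambda_0$ contains the probed position $(v,j)$, and that its other elements have depth less than $v$.

\paragraph{Bottom layer.}
The visible variable $\x$ consists of a copy of $(c,y)$ and of two children $x_{i,1},x_{i,2}\in\{\pm1\}$ of each $g_i$. The children are conditionally independent sigmoid units with weights $\theta_I=(\theta_{i,s})\in\mathbb R^{2w}$:
\[
P(x_{i,s}|\h)=\tfrac12\,(1+t_{i,s}\,g_i\,x_{i,s}),\qquad t_{i,s}=\tanh\theta_{i,s}.
\]
There are $n=2k+\log_2S+1+2w\leq3k$ visible units. The model is a belief network of size polynomial in $S$, made of sigmoid units and fixed logic gates. Its likelihood and gradient take polynomially many operations to compute.

\paragraph{Data.}
For $a\in\F^D$ and $r\in\{1,2\}^w$, the distribution $P_{a,r}$ is obtained by running the chain with this fixed $a$, setting $x_{i,r_i}=g_i$, and letting the other child of $g_i$ be a fair sign. It is the limit of $P_\theta$ as $\beta_{v,j}\to\pm\infty$ and $\theta_{i,r_i}\to+\infty$ with $\theta_{i,3-r_i}=0$. The globally optimal divergence is therefore $0$. The task of the bottom layer is to find out which visible units deserve to be explained.

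\section{Layer-wise versus whole-network learning}

\subsection{A separation theorem}\label{sec:main}

\begin{thm}\label{thm:main}
The following holds for the network of Section~\ref{sec:net}, for all sufficiently large $k$.
\begin{itemize}
\item Let $P_\D=P_{a,r}$ for any $a$ and $r$, and let $0<\varepsilon<1$. Run stochastic gradient ascent on the log-likelihood over $(\theta_I,\theta_J)$, starting from zero, with one example per step and a suitable constant learning rate. After $\mathrm{poly}(S/\varepsilon)$ steps,
\[
\KL{P_\D}{P_\theta}\leq\varepsilon
\]
with probability at least $1-\varepsilon$. It suffices to store $O(\log(S/\varepsilon))$ bits per parameter.

\item Let $P_\D=P_{a,r}$ with $a$ and $r$ independent and uniformly random. Consider any procedure with $B\geq n$ bits and $q$ passes over $N$ examples. Suppose that, for some integer $1\leq L\leq k^{1/3}$,
\begin{equation}\label{eq:budget}
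qB\leq\frac{S}{10^4L}\qquad\text{and}\qquad N\leq\tfrac12\,k^{L/4}.
\end{equation}
Then, with probability $1-2^{-\Omega(n)}$, the bottom layer $\hat\theta_I$ that it returns satisfies
\[
\Delta(\hat\theta_I)\geq w/4\geq n/768.
\]
\end{itemize}
\end{thm}

The divergence from $P_{a,r}$ to the uniform distribution is $(w+1)\log2$. So the frozen layer loses more than a third of all that there is to learn.

Take $D$ to be a fixed power of $k$. If $qB=o(S)$, we can let $L\to\infty$, and the number of examples needed exceeds every polynomial in $S$. For instance, with $D=k^{10}$, a procedure with $k^5$ bits and $k^5$ passes needs more than $2^{k^{1/3}}$ examples to set just $k/32$ weights.

The order $S$ of the memory threshold is optimal. A procedure can wait for a probe at each of the $S$ positions in order of depth, and solve for one new bit of $a$ each time. It can then find $r$ by comparing the outputs with the visible units on $O(\log k)$ further examples. This takes one pass, $S+O(k)$ bits and $O(S^2)$ examples.

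The theorem has limits. The network is designed for the purpose, and the constants are far from practical. The passes must be in the same order, so unrestricted random access to a stored dataset is not covered. Finally, the obstruction concerns training the bottom first: the procedure just described succeeds by learning the top first.

The second part rests on the following statement, whose proof is given in Section~\ref{sec:memory}.

\begin{prop}\label{prop:memory}
Consider a procedure with $B\geq n$ bits and $q$ passes over $N$ examples from $P_{a,r}$. Put $T=2N$, and suppose that integers $K\geq2$ and $L\geq1$ satisfy
\begin{equation}\label{eq:KL}
qB\leq\frac{S}{10^4L},\qquad T\leq K^L,\qquad K\log_2^2(2T+1)\leq\frac{k}{64}.
\end{equation}
Let $a_1,\dots,a_{D/2}$ be independent and uniform. Then there is a single distribution $\Pi$ such that, for every $r$ and every $a_{D/2+1},\dots,a_D$, the law of the final state is within $2^{-k/32}$ of $\Pi$ in total variation.
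\end{prop}

\subsection{The best latent marginal of an uninformed layer}\label{sec:loss}

A procedure that knows nothing about $r$ might hedge by connecting each hidden unit to both children. We check that this does not help, even with ideal upper layers.

\begin{prop}\label{prop:loss}
There are functions $\Delta_1,\Delta_2:\mathbb R^2\to[0,\infty)$ with $\Delta_1+\Delta_2\geq\log2$ such that, for every data distribution $P_{a,r}$,
\[
\Delta(\theta_I)\geq\sum_{i=1}^w\Delta_{r_i}(\theta_{i,1},\theta_{i,2}).
\]
\end{prop}

\begin{proof}
Consider first a single hidden unit $g$ with children $x_1,x_2$. Let $\Delta_s$ be its loss when, in the data, $x_s=1$ and the other child is a fair sign. By symmetry the loss is the same when $x_s=-1$. Writing $\mu$ for the mean of $g$, we find
$\Delta_1=\log2-\frac12\log\max_{|\mu|\leq1}f_1(\mu)$, where
\[
f_1(\mu)=(1+\mu t_1)^2-t_2^2(\mu+t_1)^2
=1-t_1^2t_2^2+2\mu t_1(1-t_2^2)+\mu^2(t_1^2-t_2^2).
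\]
Exchanging the indices gives $\Delta_2$ and $f_2$.

We may assume that $\alpha=|t_1|\geq\gamma=|t_2|$. Put $\sigma=1-\alpha^2$. Then $f_1\leq(1+\alpha)^2(1-\gamma^2)$ and $f_2\leq1+2\gamma\sigma$. Moreover $(1-\gamma^2)(1+2\gamma\sigma)\leq1+2\gamma\sigma-\gamma^2\leq1+\sigma^2$. Hence
\[
\sqrt{\max f_1\cdot\max f_2}\leq(1+\alpha)\Big(1+\frac{\sigma^2}2\Big)
=1+\alpha+(1-\alpha)\,\frac{(1+\alpha)^3(1-\alpha)}2\leq2,
\]
because $(1+\alpha)^3(1-\alpha)\leq27/16$ on $[0,1]$. This gives $\Delta_1+\Delta_2\geq\log2$.

Let $\hat p$ be the law of $(x_1,x_2)$ under the optimal $\mu$. Moving the law of $g$ towards a point mass cannot increase the log-likelihood. Differentiating in this direction gives
\begin{equation}\label{eq:kkt}
\E_{\mathrm{data}}\big[P(x_1,x_2|g)/\hat p(x_1,x_2)\big]\leq1\qquad(g=\pm1).
\end{equation}

Now take the full layer and any $Q$, and condition on the copied variables $(c,y)$. In the data, the $w$ pairs of children are then independent and of the form just studied. Let $\hat p_i$ be the corresponding optimal laws. In the model, the joint law $p$ of the children is a mixture of the products $\prod_iP(x_{i,1},x_{i,2}|g_i)$. By Jensen's inequality and \eqref{eq:kkt},
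\[
\E_{\mathrm{data}}\log\frac{p}{\prod_i\hat p_i}\leq\log\E_{\mathrm{data}}\frac{p}{\prod_i\hat p_i}\leq0.
\]
So the conditional divergence is at least $\sum_i\Delta_{r_i}(\theta_{i,1},\theta_{i,2})$. The chain rule for divergences concludes.
\end{proof}

We can now deduce the second part of Theorem~\ref{thm:main}. Take $K=\lceil k^{1/4}\rceil$. Under \eqref{eq:budget} we have $T\leq K^L$ and $K\log_2^2(2T+1)=O(k^{11/12}\log^2k)$, so \eqref{eq:KL} holds for large $k$. By Proposition~\ref{prop:memory}, the law of $(r,\hat\theta_I)$ is within $2^{-k/32}$ of a law under which $r$ is uniform and independent of $\hat\theta_I$.

Under the latter law, condition on $\hat\theta_I$. The $w$ variables $\min\{\Delta_{r_i}(\hat\theta_{i,1},\hat\theta_{i,2}),\log2\}$ are independent, lie in $[0,\log2]$, and have mean at least $\frac12\log2$. By Hoeffding's inequality, their sum is below $w/4$ with probability at most $e^{-w/30}$. Therefore $\Delta(\hat\theta_I)\geq w/4$ with probability at least $1-e^{-w/30}-2^{-k/32}$.

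\subsection{Gradient ascent on the whole network}\label{sec:sgd}

The first part of Theorem~\ref{thm:main} holds because every example pushes the upper biases in the right direction. They saturate one depth after another, and the bottom layer then follows.

\begin{prop}\label{prop:sgd}
Put $\delta=\varepsilon^2/(30w)$ and $N_0=\lceil10S^3\delta^{-2}\varepsilon^{-1}\log(2S/\delta)\rceil$. Start from $\theta=0$. At each step, draw $\x\sim P_{a,r}$, add $\delta\,\nabla_\theta\log P_\theta(\x)$ to $\theta$, and round each parameter towards zero to a multiple of $\delta^2/(8S)$.

After $6N_0$ steps, $\KL{P_{a,r}}{P_\theta}\leq\varepsilon$ with probability at least $1-\varepsilon$. All parameters stay in $[-6N_0,6N_0]$.
\end{prop}

\begin{proof}
Change the sign of $\beta_{v,j}$ whenever bit $j$ of $a_v$ is $1$, and exchange the children of $g_i$ whenever $r_i=2$. These changes of coordinates commute with the algorithm. Put $\xi_i=x_{i,1}x_{i,2}$. The $\xi_i$ are independent fair signs, independent of $c$. In the new coordinates, with $\rho_i$ as in \eqref{eq:rho}, the log-likelihood of an example is a constant plus
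\begin{equation}\label{eq:ll}
\log(1+\rho_0)+\sum_{i=1}^w\log\big(1+\xi_it_{i,1}t_{i,2}+\rho_i(t_{i,1}+\xi_it_{i,2})\big).
\end{equation}
Dropping the index $i$, its derivatives with respect to $\theta_1$ and $\theta_2$ are
\[
\omega-t_1\quad\text{and}\quad\xi\omega-t_2,\qquad\text{where }\omega=\tanh(\artanh\rho+\theta_1+\xi\theta_2).
\]

\emph{An invariant.} We claim that at all times $\beta\geq0$ and $\theta_1\geq|\theta_2|$ for each $i$, and that no bias ever decreases. Assume that the two inequalities hold before a step. Then $0\leq t_1+\xi t_2\leq1+\xi t_1t_2$. So each term of \eqref{eq:ll} has derivative in $[0,1]$ with respect to each bias. Also $\omega\geq0$, and the map $\psi(z)=z-\delta\tanh z$ is odd and increasing. The updated weights therefore satisfy
\[
|\psi(\theta_2)+\delta\xi\omega|\leq\psi(\theta_1)+\delta\omega.
\]
Rounding is odd, nondecreasing and fixes the grid, so the claim follows. Each parameter moves by at most $(w+1)\delta<1$ before rounding, which gives the bound on its size.

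\emph{The upper layers.} Call a bias \emph{saturated} if $\tanh\beta_{v,j}\geq1-\delta/S$. A saturated bias stays saturated. Suppose that all biases of depth less than $v$ are saturated and that $\beta_{v,j}$ is not. With probability $1/S$ the next probe is at $(v,j)$. The first term of \eqref{eq:ll} then has derivative at least $(\delta/S)(1-\delta)/2\geq\delta/(4S)$ with respect to $\beta_{v,j}$. After rounding, this bias has gained at least $\delta^2/(8S)$.

A bias is saturated once it reaches $\frac12\log(2S/\delta)$, which takes at most $5S\delta^{-2}\log(2S/\delta)$ such probes. Taking the biases in order of depth, the expected time to saturate them all is at most $5S^3\delta^{-2}\log(2S/\delta)$. By Markov's inequality they are all saturated at time $N_0$, except with probability $\varepsilon/2$. We condition on any such history. From then on every $\rho_i$ is at least $1-\delta$, and hence so is $\omega$.

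\emph{The useful weights.} Including rounding, the new value of $\theta_1$ is at least $\psi(\theta_1)+\delta(1-3\delta/2)$. This is an increasing function of $\theta_1$, and it is at least $\theta_1+\delta^2/2$ whenever $t_1\leq1-2\delta$. So $t_1\geq1-2\delta$ after $\lceil\delta^{-2}\log(1/\delta)\rceil\leq N_0$ further steps, and this persists.

\emph{The other weights.} Before rounding, the increment $\eta=\delta(\xi\omega-t_2)$ of $\theta_2$ satisfies $|\eta|\leq2\delta$ and $|\E\eta+\delta t_2|\leq\delta^2/2$. By Taylor's formula,
\[
\cosh(\theta_2+\eta)\leq\cosh\theta_2+\eta\sinh\theta_2+\eta^2\cosh\theta_2 .
\]
Put $U=\cosh\theta_2-1$. We have $t_2\sinh\theta_2\geq U$, and rounding can only decrease $U$. So the next value $U'$ satisfies, given the past,
\[
\E U'\leq U-\delta U+5\delta^2(1+U)\leq(1-\delta/2)\,U+5\delta^2 .
\]
At time $N_0$ we have $U\leq e^{2\delta N_0}$. After $5N_0$ more steps, $\E U\leq e^{-\delta N_0/2}+10\delta\leq11\delta$.

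\emph{The divergence.} Bound $P_\theta(\x)$ from below by keeping only the correct value of each $g_i$. Since $-\E_\xi\log(1+\xi t_2)=\log\cosh\theta_2\leq U$, we get
\[
\KL{P_{a,r}}{P_\theta}\leq-(w+1)\log(1-\delta/2)-w\log(1-\delta)+\sum_iU_i .
\]
The right-hand side has expectation at most $15w\delta=\varepsilon^2/2$. It exceeds $\varepsilon$ with probability at most $\varepsilon/2$.
\end{proof}

\subsection{Relation with stacked RBMs and auto-encoders}\label{sec:rbm}

Theorem~\ref{thm:main} applies to contrastive divergence and to plain, denoising, masked or variational auto-encoders. It also applies to mini-batch estimates of the BLM upper bound, and to training the bottom layer under a small stand-in for the upper layers. In each case the state consists of all trained parameters at finite precision, together with the optimizer variables and the current mini-batch.

There is no conflict with the guarantee of \cite{AO}, which assumes a maximization over all inference models. The theorem gives the price of this assumption. With polynomially many examples and a bounded number of passes, the first stage must store $\Omega(S)$ bits, although the layer it trains has fewer than $n$ weights. Later fine-tuning of all layers is not limited by \eqref{eq:loss}. But by Proposition~\ref{prop:memory}, a small first stage hands it essentially no information about $r$.

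Layer-wise methods are known to succeed under structural assumptions on the data \cite{ABGM,Daniely,RDKL}. On the negative side, Theis et al.\ \cite{Theis} measured the limits of greedy RBM stacking, and Goodfellow et al.\ \cite{GCB} argued that an optimal procedure must anticipate the deeper layers. Allen-Zhu and Li \cite{AZL} analyzed a supervised setting in which joint training corrects the lower layers, and gave evidence that greedy training does not. We know of no published separation from whole-network gradient ascent that holds for every criterion.

\subsection{Relation with memory lower bounds}\label{sec:prior}

Without the probes, the outputs of the chain would look random to a one-pass procedure with little memory, by the argument of Nisan and Zuckerman \cite{NZ}. But gradient ascent would then fail too. The same is true of the superpolynomial sample bounds for parities and related classes \cite{SVW,Raz,GRT}, including those for testing \cite{GKR} and for several passes \cite{LTWY}: these problems are also hard for statistical queries. The bounds of \cite{BBS,GHPS} concern more natural problems, and give polynomial trade-offs between memory and samples.

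The probes make the problem easy for gradients, in the manner of the staircase functions of \cite{Abbe}. They also undermine the usual proof, which shows that the state holds too little information about $a$ to check the next example. Here a procedure can store that example and learn about $a$ afterwards. A similar situation arises in forward-secure storage \cite{Dz}. We handle it by a recursion over depths and time windows, in the spirit of pebbling trade-offs \cite{LT}. The device of expanding a product of transition matrices until a given degree is reached is borrowed from Forbes and Kelley \cite{FK}.

\subsection{What a small memory retains: proof of Proposition~\ref{prop:memory}}\label{sec:memory}

Let $\Pi$ be the law of the final state when all the $x_{i,s}$, and all the probes of depth greater than $D/2$, are replaced by independent fair signs. This law depends neither on $r$ nor on $a_{D/2+1},\dots,a_D$.

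Fix $r$ and $a_{D/2+1},\dots,a_D$, and write $\E_a$ for the average over $a_1,\dots,a_{D/2}$. Fix a set of final states. Condition on the probed positions $(v,j)$ and on the noise units $x_{i,3-r_i}$ of all examples. Our bounds will be uniform in these choices.

\paragraph{Readings and matrices.}
Each example now consists of two \emph{readings}. Reading number $t\leq T$ has an independent uniform seed $u_t$, a fixed depth $v_t$, and a value $y_t\in\{0,1\}^{w_t}$. Its correct value $y_t^*$ is a list of $w_t$ distinct coordinates of $z_{v_t}(u_t)$. For a probe reading, $w_t=1$. For an output reading, $w_t=w$ and $v_t=D$. Let $\Phi\in[0,1]$ be the probability of ending in the chosen set of states, as a function of all seeds and values.

Let $R_i$ be the tensor product of the $q$ transition matrices used on example $i$ in the $q$ passes. Let $\sigma_0$ be the initial state. The probability that the passes end in states $\sigma_1,\dots,\sigma_q$ is the entry of $R_1\cdots R_N$ in row $(\sigma_0,\dots,\sigma_{q-1})$ and column $(\sigma_1,\dots,\sigma_q)$. Split each $R_i$ into two factors, the first of which just appends the seed and value of the probe to the state. Then
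\begin{equation}\label{eq:product}
\Phi\text{ is a sum of at most $2^{qB}$ entries of }A_1(u_1,y_1)\cdots A_T(u_T,y_T),
\end{equation}
where the $A_t$ are stochastic matrices with at most $2^{qB+k+1}\leq2^{2qB}$ rows and columns.

\begin{defi}
A \emph{window} is a set of consecutive readings. A \emph{pattern} $\pi$ on a window gives each of its readings one of three signed measures $\nu_t$ on values:
\[
\text{\emph{true}: }\ \delta_{y_t^*},\qquad
\text{\emph{blank}: }\ \mathrm{unif},\qquad
\text{\emph{marked}: }\ \tfrac12(\delta_{y_t^*}-\mathrm{unif}).
\]
Here $\delta_{y_t^*}$ is the point mass at the correct value. For a function $G$ of the seeds and values in the window, put
\[
\langle G\rangle_\pi=\E_u\sum_yG(u,y)\prod_t\nu_t(y_t).
\]
This is a function of $a$. A marked reading is also called a \emph{mark}.
\end{defi}

We will show that a pattern with a deep mark contributes almost nothing to $\Phi$. Everything rests on the identity
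\begin{equation}\label{eq:split}
\text{true}=\text{blank}+2\cdot\text{marked}.
\end{equation}

\paragraph{Expansion.}
To \emph{expand $\pi$ beyond depth $V$ with budget $m$}, go through its true readings of depth greater than $V$ in order, and apply \eqref{eq:split} to each. Stop a branch as soon as it has $m$ new marks. Each resulting pattern is determined by its set of new marks. So $\langle G\rangle_\pi$ becomes a positive combination of terms $\langle G\rangle_{\pi'}$, with total weight at most
\begin{equation}\label{eq:weight}
\sum_{i\leq m}\binom Ti2^i\leq(2T+1)^m.
\end{equation}
Each $\pi'$ keeps the marks of $\pi$, and is of one of two kinds.
\begin{itemize}
\item \emph{Interrupted}: it has exactly $m$ new marks, all of depth greater than $V$.
\item \emph{Complete}: it has fewer than $m$ new marks, and no true reading of depth greater than $V$.
\end{itemize}

Complete patterns will be bounded directly, and interrupted ones by induction. We begin with the only algebraic property of the chain that we need.

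\begin{prop}\label{prop:spread}
Let $m\geq1$ and $0\leq V'<V\leq D/2$ with $V-V'\geq2m$. Let $v_1,\dots,v_m\geq V$ be depths, let $\lambda_1,\dots,\lambda_m$ be nonzero $\F_2$-linear forms on $\F$, and let $u_1,\dots,u_m$ be independent uniform seeds. Let $Z$ be the linear form in $(a_{V'+1},\dots,a_V)$ obtained from $\sum_t\lambda_t(z_{v_t}(u_t))$ by setting all other $a_v$ to zero. Then, for every linear form $\zeta$,
\[
\Pr(Z=\zeta)\leq2^{-km/4}.
\]
\end{prop}

\begin{proof}
The pairing $(\kappa,z)\mapsto\Tr(\kappa z)$ given by the trace of $\F$ over $\F_2$ is nondegenerate. So $\lambda_t(z)=\Tr(\kappa_tz)$ for some $\kappa_t\neq0$. By \eqref{eq:chain},
\[
Z=\sum_{i=0}^{V-V'-1}\Tr\Big(a_{V-i}\sum_{u\in\F}f(u)u^i\Big),\qquad
f(u)=\sum_{t:\,u_t=u}\kappa_t\,u^{v_t-V}.
\]
Thus $Z$ determines the sums $\sum_uf(u)u^i$ for $0\leq i<2m$. The support of $f$ has at most $m$ points. Two such functions with the same sums are equal, because their difference has at most $2m$ support points and Vandermonde matrices are invertible. Hence $Z=\zeta$ forces the support of $f$ to be a fixed set $\Sigma$, with $|\Sigma|\leq m$.

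Call $t$ \emph{old} if $u_t\in\Sigma\cup\{0,u_1,\dots,u_{t-1}\}$. Suppose that $Z=\zeta$ and that $t$ is not old. Then $f(u_t)=0$ and $u_t\neq0$, so the seed $u_t$ must occur again at a later index, which is old. Indices that are not old have distinct seeds. It follows that at least $m/2$ indices are old.

Given the earlier seeds, an index is old with probability at most $2m2^{-k}$. A union bound over sets of old indices gives
\[
\Pr(Z=\zeta)\leq2^m(2m2^{-k})^{m/2}=(8m2^{-k})^{m/2}\leq2^{-km/4},
\]
since $8m\leq2D\leq2^{k/2}$.
\end{proof}

\begin{prop}\label{prop:block}
Let $m,V',V$ be as in Proposition~\ref{prop:spread}. Suppose that $\pi$ has no true reading of depth greater than $V'$, at least $m$ marks of depth at least $V$, and at most $p$ marked output readings. If $|G|\leq1$, then
\[
|\E_a\langle G\rangle_\pi|\leq2^{wp-km/4}\qquad\text{and}\qquad\E_a|\langle G\rangle_\pi|\leq2^{wp-km/8}.
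\]
\end{prop}

\begin{proof}
Fix all the $a_v$ outside the block $b=(a_{V'+1},\dots,a_V)$. The measures of the true and blank readings do not depend on $b$. For a mark,
\[
\nu_t(y)=\sum_{\chi\in\{0,1\}^{w_t}\setminus\{0\}}2^{-w_t-1}(-1)^{\chi\cdot y}\,(-1)^{\chi\cdot y_t^*}.
\]
Each summand is a fixed signed measure of $\ell^1$ norm $1/2$, multiplied by the sign of a nonzero linear form in $z_{v_t}(u_t)$. A marked probe has only one summand. So $\langle G\rangle_\pi$ is a sum of at most $2^{wp}$ terms
\[
\varphi(b)=\E_u\big[H(u)\,(-1)^{Z_u(b)}\big],\qquad|H|\leq1,
\]
where the linear form $Z_u$ is the sum of the contributions of all the marks.

Choose $m$ marks of depth at least $V$ and condition on the other seeds. Proposition~\ref{prop:spread} gives $\Pr(Z_u=\zeta)\leq2^{-km/4}$ for every $\zeta$. The Fourier coefficient of $\varphi$ at $\zeta$ is at most $\Pr(Z_u=\zeta)$ in absolute value. Taking $\zeta=0$ gives $|\E_b\varphi|\leq2^{-km/4}$. By Parseval's identity,
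\[
(\E_b|\varphi|)^2\leq\E_b\varphi^2\leq\sum_\zeta\Pr(Z_u=\zeta)^2\leq2^{-km/4}.\qedhere
\]
\end{proof}

\paragraph{Patterns with many marks.}
Let $d$ be the smallest power of two with $kd\geq384qB$. Since $B\geq k$, we have $d\geq2$ and $kd<768qB$. By \eqref{eq:KL} this gives $12dL\leq D$, and hence
\begin{equation}\label{eq:room}
2dL+4d\leq D/2.
\end{equation}

For a pattern $\pi$ on a window, let $M_\pi=\langle\prod_tA_t\rangle_\pi$, where the product runs over the window. Since the seeds are independent,
\[
M_\pi=\prod_t\Big(\E_{u_t}\sum_y\nu_t(y)A_t(u_t,y)\Big).
\]
Let $\|\cdot\|$ be the largest $\ell^1$ norm of a row, which is submultiplicative. Each $\nu_t$ has $\ell^1$ norm at most $1$, so each factor above has norm at most $1$ for every $a$. Consequently, \emph{restricting a pattern to a smaller window cannot decrease $\|M_\pi\|$}. Put
\[
\Gamma=(2T+1)^{Kd},\qquad\varepsilon_0=2^{4qB+2wd-kd/8}.
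\]

The next statement is the core of the proof. Each block of $2d$ layers multiplies by $K$ the length of the windows on which deep marks are negligible.

\begin{prop}\label{prop:many}
Let $s\geq0$ and $0\leq\ell\leq L$ be integers. Let $\pi$ be a pattern on a window of length at most $\min(2^s,K^\ell)$, with at least $d$ marks of depth at least $2d\ell$. Then
\[
\E_a\|M_\pi\|\leq\Gamma^s\varepsilon_0 .
\]
\end{prop}

\begin{proof}
We use induction on $s$, for all $\ell$ simultaneously. If $s=0$ or $\ell=0$, the window is too short to hold $d$ marks and there is nothing to prove. Otherwise, expand $\pi$ beyond depth $2d(\ell-1)$ with budget $Kd$. By \eqref{eq:weight}, it suffices to show that $\E_a\|M_{\pi'}\|\leq\Gamma^{s-1}\varepsilon_0$ for each resulting pattern $\pi'$. There are three cases.

\emph{The pattern $\pi'$ is interrupted.} It has $Kd$ new marks, all of depth greater than $2d(\ell-1)$. Cut the window into $K$ windows of length at most $\min(2^{s-1},K^{\ell-1})$. One of them holds at least $d$ of these marks. Restrict to it, and apply the induction hypothesis with $(s-1,\ell-1)$.

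\emph{The pattern $\pi'$ is complete and has more than $2d$ marked output readings.} Cut the window into two windows of length at most $2^{s-1}$. One of them holds at least $d$ of these marks, and their depth is $D\geq2d\ell$. Restrict to it, and apply the induction hypothesis with $(s-1,\ell)$.

\emph{The pattern $\pi'$ is complete and has at most $2d$ marked output readings.} Apply Proposition~\ref{prop:block} to each entry of $M_{\pi'}$, with $V'=2d(\ell-1)$, $V=2d\ell$, $m=d$ and $p=2d$. There are at most $2^{4qB}$ entries, so $\E_a\|M_{\pi'}\|\leq\varepsilon_0$.
\end{proof}

Apply this to the window of all $T$ readings, with $\ell=L$ and $s=\lceil\log_2T\rceil$. By \eqref{eq:KL}, $\Gamma^s\leq2^{kd/64}$. Also $5qB\leq kd/64$ and $2wd=kd/32$. Using \eqref{eq:product}, we find that any pattern with at least $d$ marks of depth at least $2dL$ satisfies
\begin{equation}\label{eq:many}
\E_a|\langle\Phi\rangle_\pi|\leq2^{qB}\,\Gamma^s\varepsilon_0\leq2^{-kd/16}.
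\end{equation}

\paragraph{Patterns with few marks.}
It remains to go from $d$ marks down to one. This step makes no further use of the memory bound. Put $V_m=D/2-4(m-1)$.

\begin{prop}\label{prop:few}
Let $m\in\{1,2,4,\dots,d\}$. Let $\pi$ be a pattern on all $T$ readings with exactly $m$ marks, all of depth at least $V_m$. Then
\[
|\E_a\langle\Phi\rangle_\pi|\leq2^{-km/16}.
\]
\end{prop}

\begin{proof}
For $m=d$ this follows from \eqref{eq:many}, since $V_d\geq2dL$ by \eqref{eq:room}. Let $m<d$ and assume the result for $2m$. Expand $\pi$ beyond depth $V_{2m}$ with budget $m$. By \eqref{eq:weight} and \eqref{eq:KL}, the total weight is at most $2^{km/16}$. So it suffices to bound $|\E_a\langle\Phi\rangle_{\pi'}|$ by $2^{-km/8}$ for each resulting pattern $\pi'$.

An interrupted pattern has exactly $2m$ marks, all of depth at least $V_{2m}$. The bound is then the induction hypothesis.

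In a complete pattern, let $m'$ be the number of marks of depth at least $V_m$. Then $m\leq m'<2m$, and these marks include all the marked output readings. Since $V_m-V_{2m}=4m\geq2m'$, Proposition~\ref{prop:block} applies with $V'=V_{2m}$, $V=V_m$, $m'$ marks and $p=m'$. It gives the bound $2^{(w-k/4)m'}\leq2^{-km/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
The actual data correspond to the pattern in which every reading is true. The law $\Pi$ corresponds to the pattern in which the readings of depth greater than $D/2$ are blank and the others are true. Pass from the first pattern to the second one reading at a time.

By \eqref{eq:split}, each step changes the probability of the chosen set of states by $2\E_a\langle\Phi\rangle_\pi$ up to sign, where $\pi$ has a single mark, of depth greater than $D/2=V_1$. By Proposition~\ref{prop:few}, the total change is at most $2T\,2^{-k/16}$. By \eqref{eq:KL}, this is at most $2^{-k/32}$. Averaging over the probed positions and the noise units concludes.
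\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Applications}\label{sec:app}

In this section $a$ is uniform, and $r$ is either $(1,\dots,1)$ or $(2,\dots,2)$ with equal probability. By Proposition~\ref{prop:memory}, a procedure satisfying \eqref{eq:KL} guesses which case holds with probability at most $\frac12+2^{-k/32}$.

\subsection{Layer-wise evaluation}

The second question of \cite{AO} was motivated by hyper-parameter selection: one would like to rank candidate bottom layers before training anything above them.

For $s=1,2$, let $\theta_I^{(s)}$ have weights $\theta_{i,s}=k$ and $\theta_{i,3-s}=0$. The candidate that matches $r$ has loss at most $w\log(1+e^{-2k})$. The other has loss at least $w\log2$, by the formula for $\Delta_1$ in the proof of Proposition~\ref{prop:loss}. So one candidate is essentially perfect and the other explains none of the outputs.

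Ranking the two candidates amounts to guessing $r$. Within the budget \eqref{eq:budget}, no score ranks them noticeably better than a coin toss. In particular, experiments on models with $o(S)$ bits can be useless for a design choice in a model of size $S$, even when that model is itself easy to train.

\subsection{Statistical queries}

A statistical query of tolerance $\tau$ returns, to within $\tau$, the mean under $P_\D$ of a chosen function with values in $[-1,1]$. Our two cases can be told apart with $S+1$ queries of tolerance $1/(2S)$.

Indeed, suppose that $a_1,\dots,a_{v-1}$ are known. Multiply $y$ by the sign of their contribution to it, and by the indicator that the probe is at $(v,j)$. The mean of this function is $\pm1/S$, according to bit $j$ of $a_v$. Once $a$ is known, one more query correlates $x_{1,1}$ with the first output.

Steinhardt, Valiant and Wager \cite{SVW} showed that a finite class $\mathcal C$ learnable with $m$ queries of tolerance $1/m$ can be learned from $\mathrm{poly}(m,\log|\mathcal C|)$ examples with $O(\log|\mathcal C|\log m)$ bits of memory. Here $\log_2|\mathcal C|=S+1$. Their memory bound is therefore optimal up to the factor $\log m$, \emph{even when the answer is a single bit}, so that no hypothesis has to be stored.

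The penalty for using less memory is large. If $qB\leq S/\sqrt n$, then taking $K=2$ and $L$ a small multiple of $\sqrt k$ in \eqref{eq:KL} shows that $2^{\Omega(\sqrt n)}$ examples are needed.

\section*{Conclusions}

There is no general way to find a good bottom layer, or to recognize one, with much less memory than the whole model has parameters. This holds for data generated by the model itself, on which whole-network gradient ascent is efficient. In the worst case, the advice of \cite{AO} to use rich inference has to be followed until the first stage is about as large as the rest of the network.

The obstruction is that the bottom layer must decide what to keep, and that the difference between structure and noise may become visible only after much of the upper layers has been learned. It remains open how far this happens for natural data or for networks with random weights, and whether the bound survives reshuffling the examples between passes.

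\end{document}
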